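# PAC-Bayes Margin Bounds Without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a margin bound for linear classifiers and support vector machines with bounded patterns that assumes neither independence nor stationarity and holds at all sample sizes simultaneously. It bounds the average conditional error rate, which is the usual error rate for i.i.d. data, by the empirical ramp loss plus a deviation term. The ramp loss may be replaced with the hinge loss or the margin error. The leading constant of the deviation term is optimal, already for i.i.d. data, in the limit of small error rates and large ratios of radius to margin. This strengthens the i.i.d. bounds of Catoni (Measures of Complexity, 2015) and of Larsen and Schalburg (Tight generalization bounds for large-margin halfspaces, 2025). The proof removes the bias of Gaussian perturbation by using a random variance and a signed loss.

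## 1 PAC-Bayes Bounds for Signed Loss Functions

Let $(W_t)_{t\ge1}$ be random variables with values in a Polish space $\mathcal W$, adapted to a filtration $(\mathcal F_t)_{t\ge0}$. Let $P_t$ be the conditional distribution of $W_t$ given $\mathcal F_{t-1}$, and put

$$\mathbb P_n=\frac1n\sum_{t=1}^nP_t,\qquad \overline{\mathbb P}_n=\frac1n\sum_{t=1}^n\delta_{W_t}.$$

As in [4], a measure written in place of an argument means that this argument is integrated. Given a loss $L(w,\theta)$, we look for observable upper bounds on $L(\mathbb P_n,\theta)$ that are uniform in $\theta$ and $n$. For an i.i.d. sample with marginal $\mathbb P$, we have $\mathbb P_n=\mathbb P$. In general, the distribution may drift, or react to past observations in any way.

The case of interest is linear classification. Here $w=(x,y)$, where $x$ lies in the centered ball of radius $R$ of a separable Hilbert space $\mathcal H$ and $y\in\{-1,+1\}$. The margin of $\theta\in\mathcal H$ is $u=u(w,\theta)=y\langle\theta,x\rangle$. The classification error and the ramp loss are

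$$L(w,\theta)=\mathbb 1[u\le0],\qquad Q(w,\theta)=r(u),\qquad r(u)=\min\{1,(1-u)_+\}.$$

The ramp loss is bounded both by the hinge loss $(1-u)_+$ and by the margin error $\mathbb 1[u<1]$.

Our main result is Proposition 7. For given $n$ and $\zeta\in(0,1]$, it implies that with probability at least $1-\epsilon$, whenever $Q(\overline{\mathbb P}_n,\theta)\le q\le1$ and $D\ge\max\{1,R^2\|\theta\|^2\}$,

$$L(\mathbb P_n,\theta)\le q+(1+\zeta)\Bigl(\sqrt{\frac{2qT}{n}}+\frac Tn\Bigr),\qquad T=D\Bigl[\log_+\frac1{q+D/n}+\frac C{\zeta^3}\Bigr]+\log\frac1\epsilon, \tag{1}$$

where $C$ is an absolute constant.

The following earlier bounds assume i.i.d. data.

- Catoni [4, Proposition 20.8], building on [9, 11], bounds the error by twice the empirical hinge loss plus further terms. For a vanishing hinge loss, fixed $\epsilon$ and small $D/n$, his bound is at best equivalent to $4(D/n)\log(n/D)$. In (1), the factors 2 and 4 both become 1.
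- Larsen and Schalburg [10], improving on [3, 7], obtained the order of magnitude of (1) when $q$ is the margin error, with an unspecified constant in place of $1+\zeta$. This order matches a lower bound of [7].

For dependent data, the sequential contraction inequality of [12] gives margin bounds with additional powers of $\log n$. Such factors were removed in [1] for binary classes of finite Littlestone dimension, in a bound that does not improve when $q$ is small.

The proofs of [3, 10] use the contraction principle, which fails without independence (Proposition 9). Ours uses only the PAC-Bayes inequality. We have not optimized $C$, and we claim no numerical gain over [4] at moderate sample sizes.

### 1.1 Deviation Bounds for Rare Events

For $\sigma<1$, let $\Psi(\sigma)=-\log(1-\sigma)-\sigma$, so that $\Psi(\sigma)=\sum_{j\ge2}\sigma^j/j$ when $|\sigma|<1$. For $0\le q\le p$, the Kullback–Leibler divergence of two Poisson distributions is

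$$k(q,p)\overset{\text{def}}{=}q\log(q/p)-q+p=\sup_{0<\sigma<1}\bigl[\sigma p+q\log(1-\sigma)\bigr]. \tag{2}$$

It is homogeneous of degree one. We will measure deviations with the function

$$\Gamma(q,\Delta)\overset{\text{def}}{=}\inf_{0<\sigma<1}\frac{q\Psi(\sigma)+\Delta}{\sigma},\qquad q\ge0,\ \Delta>0.$$

The definition shows that $\Gamma(q,c\Delta)\le c\,\Gamma(q,\Delta)$ for $c\ge1$. The next two propositions collect classical facts.

**Proposition 1** *The number $p=q+\Gamma(q,\Delta)$ satisfies $k(q,p)=\Delta$, and*

$$\max\bigl\{\sqrt{2q\Delta},\Delta\bigr\}\le\Gamma(q,\Delta)\le\sqrt{2q\Delta}+\Delta.$$

*When $q>0$, the infimum is reached at a point $\sigma_*$ such that*

$$\sigma_*^2/2\le\Delta/q\le\sigma_*^2/(1-\sigma_*). \tag{3}$$

*Proof* Since $\Gamma(0,\Delta)=\Delta$, we may assume that $q>0$. The minimizer solves

$$\frac\Delta q=\sigma\Psi'(\sigma)-\Psi(\sigma)=\frac\sigma{1-\sigma}+\log(1-\sigma)=\sum_{j\ge2}\Bigl(1-\frac1j\Bigr)\sigma^j,$$

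which gives (3). It also gives $\Gamma(q,\Delta)=q\Psi'(\sigma_*)$, whence $p=q/(1-\sigma_*)$ and $k(q,p)=\Delta$.

With $\lambda=\log(p/q)$, we have $\Delta=q(e^\lambda-1-\lambda)\ge q\lambda^2/2$ and $p-q=\Delta+q\lambda$. This proves the upper bound. The lower bound follows from $\sigma<1$ and $\Psi(\sigma)\ge\sigma^2/2$. □

Let $G$ be a standard normal variable, and let $\varphi(x)=\Pr(G\ge x)$. The function $e^{x^2/2}\varphi(x)=(2\pi)^{-1/2}\int_0^\infty e^{-xv-v^2/2}\,\mathrm dv$ is decreasing, so that

$$\varphi\bigl(\sqrt{x^2+y^2}\bigr)\le e^{-y^2/2}\varphi(x),\qquad x\ge0. \tag{4}$$

**Proposition 2** *For any $\eta>0$, there are $a_\eta,c_\eta\in(0,1)$ with the following property. If $N$ is binomial with parameters $n$ and $a\in(0,a_\eta]$, then for any $q\in[0,a]$,*

$$\Pr(N\le nq)\ge c_\eta\exp\bigl[-(1+\eta)\,n\,k(q,a)\bigr].$$

*Proof* Choose $\kappa\in(0,1)$ with $(1+\kappa)(1-\kappa)^{-2}\le1+\eta$, and put $a_\eta=\kappa$. Let $K$ be the Kullback–Leibler divergence of Bernoulli distributions. Zubkov and Serov [16] proved that

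$$\Pr(N\le j)\ge\varphi\bigl(\sqrt{2nK(j/n,a)}\bigr)$$

for any integer $j\in[0,na]$. We take $j=\lfloor nq\rfloor$ and make three observations.

First, $\varphi(\sqrt{2v})\ge c\,e^{-(1+\kappa)v}$ for all $v\ge0$, where $c>0$ depends only on $\kappa$. Second,

$$K(j/n,a)=\int_{j/n}^a\frac{v-j/n}{v(1-v)}\,\mathrm dv\le\frac{k(j/n,a)}{1-\kappa}.$$

Third, the bracket in (2) is concave in $\sigma$ and vanishes at $0$. Restricting the supremum to $\sigma\le1-\kappa$ therefore loses at most a factor $1-\kappa$. On this range $|\log(1-\sigma)|\le\log(1/\kappa)$, so that

$$(1-\kappa)\,n\,k(j/n,a)\le n\,k(q,a)+\log(1/\kappa).$$

These inequalities together give the result. □

### 1.2 PAC-Bayes Bounds

Let $\Xi$ be a measurable space, $\pi$ a non-random probability measure on $\Xi$, and $\mathcal K$ the Kullback–Leibler divergence. The following inequality is an instance of the supermartingale approach of [5, 14]. We will use the fact that $H$ may take both signs.

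**Proposition 3** *Let $H:\mathcal W\times\Xi\to\mathbb R$ be bounded and measurable, with $\sup H<1$, and let $\widetilde H=-\log(1-H)$. With probability at least $1-\epsilon$, for all $n\ge1$ and all probability measures $\rho$ on $\Xi$,*

$$H(\mathbb P_n,\rho)\le\widetilde H(\overline{\mathbb P}_n,\rho)+\frac{\mathcal K(\rho,\pi)+\log(1/\epsilon)}n.$$

*Proof* Put $Z_n(\xi)=\prod_{t\le n}\bigl[1-H(W_t,\xi)\bigr]\exp\bigl[H(P_t,\xi)\bigr]$. Since $(1-x)e^x\le1$, the process $\int Z_n\,\mathrm d\pi$ is a non-negative supermartingale starting at 1. By Ville's inequality, it never exceeds $1/\epsilon$, with probability at least $1-\epsilon$. We conclude with the entropy inequality

$$\int\log Z_n\,\mathrm d\rho\le\mathcal K(\rho,\pi)+\log\int Z_n\,\mathrm d\pi. \qquad\square$$

## 2 Linear Classification and Support Vector Machines

We return to linear classification with $\|x\|\le R$. The space $\mathcal H$ may be infinite dimensional, so kernel machines are included. Unbounded patterns can be treated as in [4, Proposition 20.7], by replacing $x$ with $Rx/\max\{R,\|x\|\}$, which does not change $L$.

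To prepare for affine hyperplanes, Propositions 4, 6 and 7 are proved for the slightly more general margin

$$u(w,\theta)=y\langle\theta,x\rangle+o(w),$$

where $o$ is a fixed measurable offset.

### 2.1 Gaussian Perturbations with a Random Variance

In [4, 9, 11], the parameter is perturbed by a Gaussian vector with fixed covariance $\beta^{-1}\mathbf{Id}$. This smooths the loss and creates a bias of order $\varphi(\sqrt\beta)$. Making the bias smaller than the deviations forces $\beta$ to grow with $n$.

We let both the variance and the loss be random. A *perturbation scheme* is a random pair $(V,h)$, independent of $G$, made of a number $V>0$ and a function $h:\mathbb R\to\mathbb R$. We require $h$ to be jointly measurable, with values in a fixed compact subset of $(-\infty,1)$. To a scheme we attach the functions

$$f(u)=\mathbb E\,h\bigl(u+\sqrt VG\bigr),\qquad F(u)=-\mathbb E\log\bigl[1-h\bigl(u+\sqrt VG\bigr)\bigr].$$

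**Proposition 4** *For any perturbation scheme with $\mathbb E(1/V)<\infty$, with probability at least $1-\epsilon$, for all $n\ge1$ and $\theta\in\mathcal H$,*

$$\int f\bigl[u(w,\theta)\bigr]\,\mathrm d\mathbb P_n(w)\le\int F\bigl[u(w,\theta)\bigr]\,\mathrm d\overline{\mathbb P}_n(w)+\frac{R^2\|\theta\|^2\,\mathbb E(1/V)/2+\log(1/\epsilon)}n.$$

*Proof* Embed $\mathcal H\oplus\mathbb R$ in $\ell^2$, and put

$$z(w)=\bigl(yx/R,\sqrt{1-\|x\|^2/R^2}\bigr),\qquad\vartheta=(R\theta,0).$$

Then $\|z(w)\|=1$ and $\langle\vartheta,z(w)\rangle=y\langle\theta,x\rangle$.

Let $\mathbf G$ be a sequence of independent standard normal variables, independent of $(V,h)$. Let $\pi$ be the law of $(V,h,\sqrt V\mathbf G)$, and $\rho_\theta$ that of $(V,h,\vartheta+\sqrt V\mathbf G)$. The two measures give the same law to $(V,h)$. The chain rule and the Cameron–Martin formula therefore give

$$\mathcal K(\rho_\theta,\pi)=\|\vartheta\|^2\,\mathbb E(1/V)/2.$$

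Apply Proposition 3 to $H\bigl(w,(V,h,\xi)\bigr)=h\bigl(\sum_j\xi_jz_j(w)+o(w)\bigr)$, where a divergent series is given the value 0. For each $w$, under $\rho_\theta$ and given $(V,h)$, the argument of $h$ is normal with mean $u(w,\theta)$ and variance $V$. Thus $H(w,\rho_\theta)=f(u)$ and $\widetilde H(w,\rho_\theta)=F(u)$. □

In the scheme below, the Gaussian tail appears only after multiplication by the second order factor $\Psi(\sigma)$. The construction draws on three earlier ideas:

- Smoothing errors on the true and empirical sides should be made to cancel [10].
- Gaussian noise can be undone using derivatives [15].
- A bias can be removed by drawing the level of accuracy at random [13]. This is related to PAC-Bayesian chaining [2].

**Proposition 5** *There are absolute constants $\eta_0\in(0,1/12]$ and $C_0>0$ such that the following holds. Let $0<\eta\le\eta_0$, $\beta\ge\eta^{-3}$ and $0<\sigma<1$, and put*

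$$s=\frac\sigma{1+C_0\eta},\qquad\tau=\varphi\bigl[(1-4\eta)\sqrt\beta\bigr].$$

*There is a perturbation scheme such that $\mathbb E(1/V)\le(1+2\eta)\beta$ and, for all $u\in\mathbb R$,*

$$f(u)\ge s\,\mathbb 1[u\le0],\qquad F(u)\le s\,r(u)+\Psi(\sigma)\bigl[r(u)+\tau\bigr].$$

*Proof* Fix once and for all a smooth non-increasing function $\chi$, equal to $1$ on $(-\infty,0]$, to $1/2$ on $[1,3]$, and to $0$ on $[4,\infty)$. Take $\eta_0=\min\{1/12,\,8/\|\chi^{(4)}\|_\infty\}$, and put

$$\ell(u)=\chi(u/\eta),\qquad\delta=\eta s,\qquad g(u)=\varphi\bigl[\sqrt\beta(u-4\eta)\bigr].$$

Taylor's formula for $v\mapsto\mathbb E\,\ell(u+\sqrt vG)$, expanded at $v=1/\beta$ and evaluated at $v=0$, reads

$$\ell(u)=\mathbb E\Bigl(\ell-\frac{\ell''}{2\beta}\Bigr)\bigl(u+G/\sqrt\beta\bigr)+\frac14\int_0^{1/\beta}v\,\mathbb E\,\ell^{(4)}\bigl(u+\sqrt vG\bigr)\,\mathrm dv. \tag{5}$$

*The scheme.* It is a mixture of three components. The first two reproduce (5). The third deals with the corner of $r$ at the origin.

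(a) With probability $\omega=1-\eta-6s(\eta-\delta)\ge1-7\eta$, take $V=1/\beta$ and

$$h=\frac s\omega\Bigl(\ell-\frac{\ell''}{2\beta}+48\,\delta\,\mathbb 1_{(-\infty,4\eta]}\Bigr).$$

(b) With probability $\eta$, draw $V$ from the density $2\beta^2v$ on $(0,1/\beta)$, and take $h=s\,\ell^{(4)}/(8\eta\beta^2)$.

(c) With probability $6s(\eta-\delta)$, draw $a$ uniformly from $[\delta,\eta]$, and take

$$V=V_a=\bigl(\beta+\delta^{-1/2}a^{-3/2}\bigr)^{-1},\qquad h=-\mathbb 1_{[a,2\eta]}.$$

In component (b), the mean of $1/V$ is $2\beta$. Hence

$$\mathbb E(1/V)\le(1+\eta)\beta+6s\int_\delta^\infty\delta^{-1/2}a^{-3/2}\,\mathrm da=(1+\eta)\beta+\frac{12}\eta\le(1+2\eta)\beta.$$

*The third component.* Its contributions to $f$ and $F$ are $-S$ and $-\log(2)S$ respectively, where

$$S(u)=6s\int_\delta^\eta\Pr\bigl(a\le u+\sqrt{V_a}\,G\le2\eta\bigr)\,\mathrm da\le6s\eta\le s/2.$$

When $a\le u\le\eta$, the probability in the integral is at least $\Pr(0\le G\le1)\ge1/3$, because $\eta\sqrt\beta\ge1$. Therefore

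$$\log(2)\,S(u)\ge s\,(u-\delta)_+,\qquad u\le\eta. \tag{6}$$

Outside $(0,3\eta)$, we bound the same probability using (4). For $u\le0$, it is at most

$$\varphi\bigl(a/\sqrt{V_a}\bigr)\le\tfrac12e^{-\sqrt{a/\delta}/2}\le e^{-\sqrt{a/\delta}/2}g(u).$$

For $u\ge3\eta$, we have $u-2\eta\ge a$, and it is at most

$$\varphi\bigl[(u-2\eta)/\sqrt{V_a}\bigr]\le e^{-\sqrt{a/\delta}/2}\varphi\bigl[\sqrt\beta(u-2\eta)\bigr]\le e^{-\sqrt{a/\delta}/2}g(u).$$

As $\int_0^\infty e^{-\sqrt{a/\delta}/2}\,\mathrm da=8\delta$, we get

$$S(u)\le48\,s\delta\,g(u),\qquad u\notin(0,3\eta). \tag{7}$$

*Lower bound on $f$.* By (5),

$$f=s\,\ell+48\,s\delta\,g-S.$$

Outside $(0,3\eta)$, inequality (7) gives $f\ge s\ell$. Inside, $s\ell\ge s/2\ge S$, so that $f\ge0$. In both cases $f(u)\ge s\,\mathbb 1[u\le0]$.

*Upper bound on $F$.* The condition $\beta\ge\eta^{-3}$ implies that

$$\frac{\|\ell''\|_\infty}{\beta}\le\eta\|\chi''\|_\infty,\qquad\frac{\|\ell^{(4)}\|_\infty}{8\eta\beta^2}\le\frac{\eta\|\chi^{(4)}\|_\infty}8\le1.$$

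In components (a) and (b) we thus have $|h|\le s_1\mathbb 1_{(-\infty,4\eta]}$, where $s_1=(1+C_1\eta)s$ and $C_1$ depends only on $\chi$. Choose $C_0$ such that, for all $\eta\le\eta_0$,

$$1+C_0\eta\ge(1+C_1\eta)\,\frac{1+98\eta}{1-4\eta}. \tag{8}$$

Then $s_1\le\sigma<1$, so the scheme is admissible.

Let $\overline g$ be equal to $1$ on $(-\infty,4\eta]$ and to $g$ elsewhere. In components (a) and (b), $V\le1/\beta$, so that $\Pr(u+\sqrt VG\le4\eta\mid V)\le\overline g(u)$. In these components also, $-\log(1-h)\le h+\Psi(|h|)$. Consequently

$$F\le s\,\ell-\log(2)S+\bigl[48\,s\delta+\Psi(s_1)\bigr]\,\overline g.$$

Outside $(0,\eta]$ we have $\ell\le r$. On $(0,\eta]$, inequality (6) gives $s\ell-\log(2)S\le s\,r+s\delta$. Since $s\delta=\eta s^2\le2\eta\Psi(s_1)$, it follows that

$$F\le s\,r+(1+98\eta)\Psi(s_1)\,\overline g.$$

We next check that $\overline g\le(r+\tau)/(1-4\eta)$. For $u\le4\eta$, this holds because $r(u)\ge1-4\eta$. On $(4\eta,1]$, it follows from the convexity of $g$ and from $g(1)=\tau$, as in [4, Eq. (20.6)]. For $u\ge1$, it holds because $g$ is decreasing.

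Finally, $\Psi(x)/x$ is increasing, so (8) gives $\frac{1+98\eta}{1-4\eta}\Psi(s_1)\le\frac\sigma{s_1}\Psi(s_1)\le\Psi(\sigma)$. □

### 2.2 Margin Bounds

Using this scheme in Proposition 4 and dividing by $s$, we obtain the following.

**Proposition 6** *Let $\eta,\beta,\sigma,\tau$ be as in Proposition 5. With probability at least $1-\epsilon$, for all $n\ge1$, $\theta\in\mathcal H$ and $q\ge Q(\overline{\mathbb P}_n,\theta)$,*

$$L(\mathbb P_n,\theta)\le q+(1+C_0\eta)\biggl[\frac{\Psi(\sigma)}\sigma(q+\tau)+\frac{(1+2\eta)\beta R^2\|\theta\|^2/2+\log(1/\epsilon)}{n\sigma}\biggr].$$

When $q$ is the empirical hinge loss, the right-hand side is an increasing affine function of a soft margin criterion. It is therefore minimized by a support vector machine, like the bound of [4]. However, the coefficient of $q$ now tends to one as $\sigma\to0$. Moreover, $\tau$ only needs to be small compared with $q$, even when the deviations are much smaller than $q$.

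We now choose $\beta$ and $\sigma$ according to the data.

**Proposition 7** *There is an absolute constant $C$ with the following property. Let $W_t=(X_t,Y_t)$ be any adapted sequence such that $\|X_t\|\le R$ almost surely. Fix $\zeta\in(0,1]$, $\epsilon\in(0,1)$ and $n_0\ge1$. With probability at least $1-\epsilon$, for all $n\ge1$, $q\in[0,1]$, $D\ge1$, and all $\theta\in\mathcal H$ such that $Q(\overline{\mathbb P}_n,\theta)\le q$ and $R^2\|\theta\|^2\le D$,*

$$L(\mathbb P_n,\theta)\le q+(1+\zeta)\,\Gamma(q,T/n),$$

*where*

$$T=D\Bigl[\log_+\frac1{q+D/n}+\frac C{\zeta^3}\Bigr]+\log\frac1\epsilon+\log\Bigl(1+\Bigl|\log\frac n{n_0}\Bigr|\Bigr).$$

The last term vanishes at $n=n_0$, and (1) then follows from Proposition 1.

*Proof* Take $\eta=c\zeta$ and $C=c^{-3}$, where the absolute constant $c\le\eta_0$ is chosen at the end. The constants implied by $O(\cdot)$ are absolute and do not depend on $c$. For integers $i\ge1$ and $j\ge0$, put

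$$\sigma_i=e^{-i\eta},\qquad\beta_j=\frac{2(j+\eta^{-3})}{(1-4\eta)^2},\qquad\epsilon_{i,j}=\frac{\epsilon\,\eta}{4\,(1+|i-i_0|)^{1+\eta}(j+2)^2},$$

where $i_0=\log(n_0)/(2\eta)$. Since $\sum_i(1+|i-i_0|)^{-1-\eta}\le2(1+1/\eta)\le4/\eta$, the numbers $\epsilon_{i,j}$ sum to at most $\epsilon$. We work on the event where Proposition 6 holds for all the triples $(\sigma_i,\beta_j,\epsilon_{i,j})$, and we fix $n,q,D,\theta$.

*Choice of $j$.* Put $\Lambda=\log_+[1/(q+D/n)]$ and $j=\lfloor\Lambda\rfloor$. Note that $T\ge\max\{D,\Lambda,\eta^{-3}\}$. The value of $\tau$ associated with $\beta_j$ satisfies

$$\tau\le e^{-j-\eta^{-3}}\le e^{1-\eta^{-3}}(q+D/n)\le\eta^2(q+T/n). \tag{9}$$

*Choice of $i$.* Let $\sigma_*$ be the minimizer in the definition of $\Gamma(q,T/n)$. When $q=0$, set $\sigma_*=1$ and $q\Psi(\sigma_*)=0$. Choose $i\ge1$ such that $e^{-\eta}\sigma_*\le\sigma_i\le\sigma_*$.

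*Cost of the union bound.* The second inequality in (3), with $q\le1\le T$, gives $n\sigma_*^2\ge1/4$. The first gives $\sigma_*^2(q+D/n)\le3T/n$, and hence $n\sigma_*^2\le3Te^\Lambda$. Both conclusions also hold when $q=0$. Thus $|\log(n\sigma_*^2)|\le3T$, and

$$1+|i-i_0|\le2+\frac{3T+|\log(n/n_0)|}{2\eta}\le\frac{4T}\eta\bigl(1+|\log(n/n_0)|\bigr).$$

Since $j+2\le2T$ and $1/\eta\le T$,

$$\log(1/\epsilon_{i,j})\le\log(1/\epsilon)+(1+\eta)\log\bigl(1+|\log(n/n_0)|\bigr)+O(\log T).$$

As $\log T\le\sqrt T\le\eta T$, we deduce that

$$(1+2\eta)\beta_jD/2+\log(1/\epsilon_{i,j})\le\bigl[1+O(\eta)\bigr]T. \tag{10}$$

*Conclusion.* The function $\Psi(\sigma)/\sigma$ is increasing, and its value at $\sigma_i$ is at most $\sigma_i/(1-\sigma_i)\le1/\eta$. By (9) and (10), the bracket in Proposition 6 is at most

$$(1+\eta^2)\frac{q\Psi(\sigma_*)}{\sigma_*}+\frac{\eta T}n+\bigl[1+O(\eta)\bigr]\frac T{n\sigma_*}\le\bigl[1+O(\eta)\bigr]\Gamma(q,T/n).$$

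It remains to take $c$ small enough. □

### 2.3 Lower Bounds

We first show that the factor in front of $\Gamma$ cannot be smaller than one, even for i.i.d. data. As in the lower bound of [7], which holds up to a constant factor, the idea is to misclassify points that are under-represented in the sample.

**Proposition 8** *For any $\zeta\in(0,1)$, there are $q_0\in(0,1)$ and $D_0$ with the following property. Let $n\ge1$, $q\ge0$, $D\ge D_0$ and $\epsilon\in(0,1/2]$ satisfy*

$$q+\frac{D+\log(1/\epsilon)}n\le q_0,$$

*and put $T_0=D\log\frac1{q+D/n}+\log\frac1\epsilon$. There is a distribution $\mathbb P$, with patterns of norm one in a Euclidean space, such that for an i.i.d. sample of size $n$, with probability greater than $\epsilon$, some $\theta$ with $\|\theta\|^2\le D$ has empirical hinge loss at most $q$ and*

$$L(\mathbb P,\theta)\ge q+(1-\zeta)\,\Gamma(q,T_0/n).$$

*Proof* It is enough to reach the error rate

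$$p=q+\Gamma\bigl(q,(1-\zeta)T_0/n\bigr).$$

By Proposition 1, $n\,k(q,p)=(1-\zeta)T_0$ and $p\le2q+2T_0/n$. In particular, $p$ tends to zero with $q_0$, uniformly in the other parameters.

Put $\eta=\zeta/2$ and $\epsilon_0=(c_\eta/2)^{1/\eta^2}$, where $c_\eta$ comes from Proposition 2. Let $A=\log(1/\epsilon)$ if $\epsilon\le\epsilon_0$, and $A=0$ otherwise. Put $T_1=D\log(1/p)+A$.

We have $T_0/D\ge\log(1/q_0)$. For $q_0$ small enough, it follows that $p/(q+D/n)\le2T_0/D$ and that

$$T_1\ge T_0-D\log(2T_0/D)-\log(1/\epsilon_0)\ge(1-\eta)T_0.$$

Therefore

$$n\,k(q,p)\le(1-\eta)T_1,\qquad2T_1>\log(1/\epsilon). \tag{11}$$

*The distribution.* Put

$$m=\bigl\lfloor(\sqrt D-1)^2\bigr\rfloor-1,\qquad a=\frac{pD\log(1/p)}{mT_1},\qquad d=\Bigl\lfloor\frac1{2a}\Bigr\rfloor,\qquad\alpha=\frac1{1+\sqrt{m+1}}.$$

Let $e_*,e_0,\dots,e_{d+1}$ be orthonormal. All labels are $+1$, and the patterns are $x_j=\sqrt\alpha\,e_*+\sqrt{1-\alpha}\,e_j$. We give mass $pA/T_1$ to $x_0$, mass $a$ to each of $x_1,\dots,x_d$, and the remaining mass to $x_{d+1}$.

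*Light patterns.* Call a pattern light if its empirical frequency is at most $q/p$ times its mass. We estimate the probability of this event from Proposition 2, using (11) and the homogeneity of $k$.

If $A>0$, then $x_0$ is light with probability at least $c_\eta\epsilon^{1-\eta^2}\ge2\epsilon$. If $A=0$, it is light with probability $1\ge2\epsilon$.

For $D_0$ large enough, each of $x_1,\dots,x_d$ is light with probability at least

$$c_\eta\,p^{(1-\eta^2)D/m}\ge c_\eta\,p^{1-\eta^2/2},$$

and $d\ge1/(4a)\ge T_1/[8p\log(1/p)]$. The expected number $\mu$ of light patterns among them is thus at least $16T_1$, when $q_0$ is small enough.

Multinomial counts are negatively associated, and so are the indicators that the patterns are light. Chernoff's bound therefore applies to their sum [6]. The number of light patterns among $x_1,\dots,x_d$ is at least $\mu/2\ge m$, except with probability at most $e^{-\mu/8}\le e^{-2T_1}<\epsilon$.

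*The classifier.* With probability greater than $\epsilon$, there is consequently a set $J$ of indices of light patterns, made of $0$ and of $m$ elements of $\{1,\dots,d\}$. Put

$$\theta=\frac{e_*}{\sqrt\alpha}-\sum_{j\in J}\frac{e_j}{\sqrt{1-\alpha}}.$$

Then $\|\theta\|^2=(1+\sqrt{m+1})^2\le D$. The margin of $x_j$ is $0$ for $j\in J$ and $1$ otherwise. The error rate is therefore $pA/T_1+ma=p$, and the empirical hinge loss is at most $q$. □

In this example, the hinge loss, the ramp loss and the margin error $\mathbb 1[u<1]$ coincide. Propositions 7 (with $n_0=n$) and 8 thus determine the best uniform bound for each of the three. As $D\to\infty$ and $q+[D+\log(1/\epsilon)]/n\to0$, with $\epsilon\le1/2$, it is

$$q+\bigl[1+o(1)\bigr]\,\Gamma(q,T_0/n),$$

both for i.i.d. samples and for arbitrary adapted sequences. This statement concerns bounds that hold for every $\theta$. For the hard margin solution on i.i.d. data, the logarithm can be removed [8].

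The last term of $T$ is also needed. Consider i.i.d. data and a fixed $\theta$ with margins in $\{0,1\}$ and error rate $p\in(0,1)$. By the law of the iterated logarithm, the deviation is at least $[1-o(1)]\sqrt{2p(1-p)\log\log(n)/n}$ infinitely often.

For independent observations and $R=1$, symmetrization and contraction, as in [3], give

$$\mathbb E\sup_{\|\theta\|\le1}\bigl[Q(\mathbb P_n,\theta)-Q(\overline{\mathbb P}_n,\theta)\bigr]\le2/\sqrt n.$$

The next example shows that, for dependent observations, this fails by a factor of order $\sqrt{\log n}$. In particular, $L$ cannot be replaced with $Q$ on the left-hand side of Proposition 7.

**Proposition 9** *Let $m\ge1$ be an integer and $n=m2^{m-1}$. There is an adapted sequence, with patterns of norm one in $\mathbb R^{2^m}$, such that*

$$\mathbb E\sup_{\|\theta\|\le1}\bigl[Q(\mathbb P_n,\theta)-Q(\overline{\mathbb P}_n,\theta)\bigr]\ge\frac17\sqrt{\frac mn}.$$

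*Proof* All labels are $+1$. We proceed in stages $j=0,\dots,m-1$. Stage $j$ starts from an orthonormal family of $2^{m-j}$ vectors, which is the canonical basis when $j=0$.

Group these vectors in pairs. For each pair $(e,e')$, put $v_\pm=(e\pm e')/\sqrt2$, and draw $2^j$ patterns independently and uniformly from $\{\pm v_+,\pm v_-\}$. Of $v_+$ and $v_-$, keep for the next stage the one whose line was drawn more often, choosing $v_+$ in case of a tie. Each stage uses $2^{m-1}$ observations.

Let $\theta$ be the unit vector left at the end. It is orthogonal to every discarded vector. Its scalar product with a vector kept at stage $j$ has absolute value $c_j=2^{-(m-j-1)/2}$.

Since $r(u)+r(-u)=2-|u|$ on $[-1,1]$, the average of the deviations at $\theta$ and $-\theta$ is

$$\frac1{2n}\sum_{t\le n}\Bigl(|\langle\theta,X_t\rangle|-\int|\langle\theta,x\rangle|\,\mathrm dP_t\Bigr).$$

A pair at stage $j$ contributes $c_j|U|/2$ to the sum, where $U$ is a sum of $2^j$ independent symmetric signs. Hölder's inequality gives $\mathbb E|U|\ge(\mathbb EU^2)^{3/2}(\mathbb EU^4)^{-1/2}\ge\sqrt{2^j/3}$. The expectation of the average is thus at least

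$$\frac1{2n}\sum_{j=0}^{m-1}2^{m-j-1}\,c_j\,\frac{2^{j/2}}{2\sqrt3}=\frac1{4\sqrt3}\sqrt{\frac mn}. \qquad\square$$

### 2.4 Affine Hyperplanes

In [4, Corollary 20.1], allowing an intercept multiplies $R^2\|\theta\|^2$ by four. Treating most of the intercept as an offset avoids this loss.

**Corollary 1** *Assume that $\|X_t-c\|\le R$ almost surely, for some fixed $c\in\mathcal H$. With a larger absolute constant $C$, Proposition 7 holds for the margins $u=y(\langle\theta,x-c\rangle-\gamma)$, simultaneously for all $\gamma$ such that $|\gamma|\le\sqrt D$.*

This range of $\gamma$ includes every hyperplane that meets the ball containing the data.

*Proof* For each $l\in\mathbb Z$, apply Proposition 7 to the patterns $x'=(x-c,\sqrt\zeta R)$, with radius $R'=\sqrt{1+\zeta}\,R$, offset $o(w)=-yl\zeta$, and failure probability $\epsilon/[3(1+|l|)^2]$. These probabilities sum to less than $\epsilon$.

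Write $\gamma=l\zeta+\gamma'$, with $|\gamma'|\le\zeta$ and $|l|\le\sqrt D/\zeta$. The parameter $\theta'=\bigl(\theta,-\gamma'/(\sqrt\zeta R)\bigr)$ has the required margins, and

$$R'^2\|\theta'\|^2\le(1+\zeta)(D+\zeta)\le(1+\zeta)^2D.$$

The union bound adds at most $\log3+2\log(1+\sqrt D/\zeta)\le4D/\zeta$ to $T$, which is absorbed by increasing $C$. We obtain the bound with the factor $(1+\zeta)^3\le1+7\zeta$ in front of $\Gamma$, and conclude by replacing $\zeta$ with $\zeta/7$. □
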